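# Making Two-Stage Fisher Discriminant Analysis Optimal

Claude

*Autonomous unpublished manuscript*

## Abstract

Two-stage methods for linear discriminant analysis (LDA) reduce the dimension before they fit the discriminant. They were designed to approximate exact LDA, yet they often classify better than it does. We ask how well they can do, and compare them with the best rotation-equivariant method, chosen with knowledge of the true distribution. We give a polynomial-time two-stage algorithm that, from $(1+o(1))n$ samples, attains up to $o(1)$ the population Fisher criterion that this method attains from $n$ samples. The guarantee is uniform over Gaussian models of dimension $O(n)$ with arbitrary class means and any common covariance of condition number $e^{o(\sqrt n)}$. The exponent is optimal up to logarithmic factors. For two classes and bounded condition number, the algorithm also matches the error of every rotation-invariant classifier, including kernel discriminant analysis. The proofs rest on a new property of sample eigenvectors: after conditioning, they are exactly uniform inside all but a few blocks of consecutive eigenvalues.

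## 1. Introduction

When the number of features is comparable to the number of samples, the sample version of Fisher's discriminant is unreliable or undefined. Common remedies are regularization (Friedman, 1989) and two-stage methods such as PCA+LDA (Belhumeur et al., 1997) and LDA/QR (Ye & Li, 2005).

Tu et al. (2014) bounded how well a two-stage method approximates exact LDA on the training set. Their SVD-QR-LDA algorithm keeps the leading principal directions and adds the class means by a QR decomposition. They left the theoretical comparison with PCA+LDA open. They also found that, on face data, both approximations classified *better* than exact LDA. So the exact sample solution is the wrong benchmark. The question raised by their experiments is whether one first stage can be as good on new data as all its competitors, for every distribution.

All the methods above commute with rotations of the feature space. So do partial least squares, covariance shrinkage, linear support vector machines and ridge logistic regression. We therefore take the best equivariant method for each distribution as the benchmark, and prove the following.

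- An SVD-QR step applied *inside each block of principal directions*, with a few blocks kept whole, is at least as good as every equivariant method (Theorem 1 and Lemma 1).
- A convex second stage, fitted on a vanishing fraction of additional data, attains the benchmark without knowing which blocks to keep (Theorem 2).
- Nonlinear classifiers gain nothing asymptotically on well-conditioned two-class problems (Theorem 3).
- No algorithm attains the benchmark for all condition numbers up to $\exp(\sqrt n\log^3n)$ (Theorem 4).

Section 2 gives the setting and earlier work. Section 3 presents the analysis and the algorithm, and Section 4 concludes. The proofs are in the appendices.

## 2. The Fisher Discriminant Analysis

### 2.1. Linear Discriminant Analysis

A *model* consists of $m\ge2$ equally likely classes $N(\mu_c,\Sigma)$ in $\mathbb R^p$. The matrix $\Sigma$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_p>0$ and condition number $\kappa=\lambda_1/\lambda_p$. Put $q=m-1$, and let the columns of $K\in\mathbb R^{m\times q}$ be an orthonormal basis of $\mathbf 1^\perp$. The population scatter matrices are given by
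$$H_b=[h_1,\dots,h_q]=\tfrac1{\sqrt m}[\mu_1,\dots,\mu_m]K,\qquad S_b=H_bH_b^T,\qquad S_t=\Sigma+S_b .$$
The Fisher criterion is $J(G)=\operatorname{trace}((G^TS_tG)^\dagger G^TS_bG)$. Writing $\mathcal R(\cdot)$ for the range, we have
$$J(G)=\sum_{l=1}^q\ \max_{g\in\mathcal R(G)}\phi_l(g),\qquad \phi_l(g)=2h_l^Tg-g^TS_tg. \tag{1}$$
We therefore also apply $J$ to subspaces, where it increases under inclusion. Since $(h_l^Tg)^2\le g^TS_tg$, each maximizer in (1) satisfies $g^TS_tg\le1$, and $0\le J\le q$.

The training matrix $X\in\mathbb R^{n\times p}$ has $n/m\ge2$ independent rows from each class. Let $M\in\mathbb R^{p\times m}$ hold the sample class means, and put $\nu=n-m$. A fixed invertible transformation of the rows turns $X$ into $(M,Y)$. Here $Y=\Gamma\Sigma^{1/2}$, and $\Gamma\in\mathbb R^{\nu\times p}$ is standard Gaussian and independent of $M$.

The within-class scatter $W=Y^TY$ has rank $s=\min(\nu,p)$. Write
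$$Y=\sum_{i=1}^s\sqrt{w_i}\,v_iu_i^T,\qquad w_1>\dots>w_s>0,\qquad V=[v_1,\dots,v_s].$$
We choose the signs of the pairs $(v_i,u_i)$ at random. We complete the $u_i$ to an orthogonal matrix $U$ by a uniformly random basis of $\ker W$.

### 2.2. Equivariant Methods

A *method* $\mathcal A$ maps $X$, possibly at random, to a subspace of dimension at most $q$. It is *equivariant* if $\mathcal A(XO^T)$ has the law of $O\mathcal A(X)$ for all $X$ and all orthogonal $O$. For each model define
$$J_n^{\rm eq}=\sup_{\mathcal A\text{ equivariant}}\mathbb E\,J(\mathcal A(X)).$$
The supremum is taken after the model is fixed. The competitor may thus use unlimited computation, the true spectrum, and the true position of the means relative to the eigenvectors.

Preceding any method by a uniformly random rotation, and undoing it afterwards, makes the method equivariant. An algorithm that attains $J_n^{\rm eq}$ on every model therefore also attains the Bayes value of every rotation-invariant prior, and the minimax value of every rotation-invariant family.

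### 2.3. Two-Stage and Shrinkage Methods

Tu et al. (2014) and Chowdhury et al. (2019) study approximation of the sample solution. Vogelstein et al. (2021) combine class means with within-class principal directions and compare the result with other specific projections. Bing & Wegkamp (2023) obtain minimax rates for principal component classifiers in latent factor models.

For $p\asymp n$, Dobriban & Wager (2018) compute the error of regularized LDA with random class means, and Lolas (2020) optimizes the spectral shrinkage function in that setting. Mignacco et al. (2020) reach the Bayes error for isotropic covariance. These results restrict either the form of the method or the model. We know of no earlier algorithm that attains $J_n^{\rm eq}$ for general means and covariances.

For covariance estimation the corresponding problem is well understood, because equivariance forces an estimator based on $W$ to keep the sample eigenvectors (Ledoit & Péché, 2011; Ledoit & Wolf, 2012). A discriminant has far more freedom, as it can depend nonlinearly on all the coordinates $u_i^TM$.

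We borrow several ideas. Competing with the best symmetric rule goes back to Robbins (1951); see also Orlitsky & Suresh (2015). Fitting one coefficient per block is due to Efromovich & Pinsker (1984). Lam (2016) calibrates sample eigenvectors on held-out data. The ordering argument in Appendix A is of the kind used by Sheena & Takemura (1992).

## 3. Methodology

### 3.1. Theoretical Analysis

Fix integers $d\ge2m$ and $k\ge0$, and put $b=\lfloor (s-k)_+/d\rfloor$. We divide the columns of $U$ as follows.

- For $1\le j\le b$, block $j$ is $U_j=[u_{(j-1)d+1},\dots,u_{jd}]$.
- If $p-s\ge d$, block $0$ is the basis $U_0$ of $\ker W$. Otherwise there is no block $0$.
- The remaining columns, at most $k+2d$ of them, form $U_*$.

Let $E_j=\mathcal R(U_j)$, with orthogonal projector $P_j$. For $j\ge1$ let $\omega_j=w_{jd}$ be the smallest eigenvalue of block $j$. Such a block is *steep* if its largest eigenvalue exceeds $2\omega_j$, and *flat* otherwise.

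**Theorem 1.** *For every model there is a random set $\mathcal B\subset\{1,\dots,b\}$, generated from $(w,U)$ and auxiliary randomness, that contains all steep blocks and has the following properties.*

*(a) Given $\mathcal H=(M,V,w,U_*,(E_j)_j,\mathcal B,(U_j)_{j\in\mathcal B})$, the matrices $U_j$ with $j\notin\mathcal B$, including $U_0$, are independent. Each is uniform over the orthonormal bases of $E_j$.*

*(b) For an absolute constant $C_0$,*
$$\mathbb E|\mathcal B|\le C_0\,d^{3/2}\sqrt{n+p}\,\log(\kappa(n+p)).$$

The theorem needs no limiting spectrum, eigengap or regularity assumption. It shows that, outside $\mathcal B$, an equivariant method can identify directions within a block only through the class means. This suggests the first stage
$$Z=\mathcal R(U_*)+\sum_{j\text{ steep}}E_j+\sum_{j\ge0}\mathcal R\big(P_j[M,\Omega]\big), \tag{2}$$
where $\Omega\in\mathbb R^{p\times q}$ is an independent standard Gaussian matrix.

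**Lemma 1.** *Let $Z^+=Z+\sum_{j\in\mathcal B}E_j$. For every model, $J_n^{\rm eq}\le\mathbb E\,J(Z^+)$.*

### 3.2. The Block-SVD-QR-LDA Algorithm

The set $\mathcal B$ depends on $\Sigma$, so $Z^+$ cannot be computed. Since $\mathcal B$ is small, a group $\ell_1$ constraint in the second stage can replace knowledge of it.

**Algorithm 1** Block-SVD-QR-LDA

**Input:** $\eta\in(0,1)$, the matrix $X$, and $N=m\lceil\eta n/m\rceil$ further samples, equally many from each class

1. $d\leftarrow4m\lceil\eta^{-3}\rceil$, $\ k\leftarrow\lceil\eta^3n\rceil$, $\ \rho\leftarrow\eta^{15}\sqrt{n/d}$
2. compute $M$ and the SVD of $Y$
3. draw $\Omega$ and form $Z$ in (2) by one QR decomposition per block
4. $\mathcal C\leftarrow\Big\{z+\sum_{j\text{ flat}}g_j:\ z\in Z,\ g_j\in E_j\cap Z^\perp,\ \sum_j\sqrt{\omega_j/n}\,\|g_j\|\le\rho\Big\}$
5. from the $N$ further samples alone, compute the sample versions $\hat h_l$ and $\hat S_t$ (with divisor $N$)
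6. for $l\le q$, let $\hat g_l$ maximize $\hat\phi_l(g)=2\hat h_l^Tg-g^T\hat S_tg$ over $\mathcal C$
7. **return** $\hat G=[\hat g_1,\dots,\hat g_q]$

The main costs are one SVD and $q$ convex least squares problems. The algorithm uses no information about the model, not even $\kappa$. Our main result follows.

**Theorem 2.** *Fix $m\ge2$ and $\gamma\ge1$. There is a constant $C=C(m,\gamma)$ such that, for all $\eta\in(0,1)$ and every model with*
$$p\le\gamma n\qquad\text{and}\qquad\log(\kappa n)\le\eta^{40}\sqrt n,$$
*Algorithm 1 satisfies*
$$\mathbb E\,J(\hat G)\ge J_n^{\rm eq}-C\eta .$$

If $\log\kappa=o(\sqrt n)$, we can let $\eta\to0$ slowly. Then $(1+o(1))n$ samples give $J_n^{\rm eq}-o(1)$, uniformly over the models. In particular, the algorithm asymptotically matches or beats PCA+LDA, SVD-QR-LDA, regularized LDA and exact LDA, each tuned optimally for the true distribution. Spiked and power-law spectra are covered.

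### 3.3. Generalization to KDA and Other Classifiers

A classifier is *invariant* if the law of its prediction does not change when the training set and the test point are rotated together. Examples are kernel discriminant analysis (KDA) with a radial or polynomial kernel, nearest neighbors, and fully connected networks trained by gradient descent from an isotropic Gaussian first layer. For each model, let $\mathrm{err}_n^{\rm eq}$ be the infimum of the expected test error over invariant classifiers trained on $n$ samples.

For $m=2$ take $h_1=(\mu_1-\mu_2)/2$, and let $\hat\mu$ be the mean of the $N$ further samples. If $\hat\phi_1(\hat g_1)\le\sqrt\eta$, our classifier guesses at random. Otherwise it assigns $x$ to class 1 exactly when $\hat g_1^T(x-\hat\mu)>0$.

**Theorem 3.** *Under the assumptions of Theorem 2, with $m=2$ and $\kappa\le1/\eta$, this classifier has expected error at most $\mathrm{err}_n^{\rm eq}+C\eta^{1/4}$.*

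### 3.4. The Range of the Condition Number

The condition on $\kappa$ in Theorem 2 is close to necessary.

**Theorem 4.** *There is $c_0>0$ with the following property. For all large even $n$ and every method $\mathcal A$, equivariant or not, that uses at most $(1+c_0)n$ samples, some two-class model with $p\le n$ and $\log\kappa\le\sqrt n\log^3n$ has $\mathbb E\,J(\mathcal A)\le J_n^{\rm eq}-c_0$.*

## 4. Conclusion

In the proportional regime, a first stage built from principal subspaces and class means asymptotically attains the best Fisher criterion available to any method that does not prefer a coordinate system. This holds throughout the range of condition numbers in which any algorithm could do so, up to logarithmic factors in the exponent.

The results are limited to Gaussian classes with a common covariance and a fixed number of classes. The powers of $\eta$ are not optimized, and the bounds are not informative at practical sample sizes. The algorithm also uses a full SVD. Whether a truncated or randomized SVD suffices remains open.

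## A. Proof of Theorem 1

The appendices use the following known facts.

**Lemma 2.** *Let $\Xi$ be an $a\times a'$ standard Gaussian matrix, and let $\sigma_{\max}$ and $\sigma_{\min}$ be the extremes of its $\min(a,a')$ singular values.*

1. *(Davidson & Szarek, 2001.) Each of the events $\sigma_{\max}>\sqrt a+\sqrt{a'}+t$ and $\sigma_{\min}<|\sqrt a-\sqrt{a'}|-t$ has probability at most $e^{-t^2/2}$.*
2. *(Chen & Dongarra, 2005.) $\mathbb E\log(\sigma_{\max}/\sigma_{\min})\le\log(a+a')+2.258$.*
3. *(Vershynin, 2018, Theorem 9.1.1.) For bounded $T\subset\mathbb R^{a'}$, a standard Gaussian vector $\xi$ and an absolute constant $C$,*
$$\mathbb E\sup_{v\in T}\big|\|\Xi v\|-\sqrt a\|v\|\big|\le C\,\mathbb E\sup_{v\in T}|\xi^Tv|.$$

Lebesgue measure on matrices is invariant under left and right orthogonal multiplication. Hence, given $w$, the matrix $U$ is independent of $(M,V)$, and its density with respect to Haar measure is proportional to
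$$\exp\Big(-\tfrac12\sum_{i\le s}w_i\,u_i^T\Sigma^{-1}u_i\Big). \tag{3}$$

**A monotone sequence.** Let $a_i=\mathbb E[u_i^T\Sigma^{-1}u_i\mid w]$. For $i<i'$ put $t=u_{i'}^T\Sigma^{-1}u_{i'}-u_i^T\Sigma^{-1}u_i$. Swapping the two columns preserves Haar measure, negates $t$, and multiplies (3) by $e^{-(w_i-w_{i'})t/2}$. Therefore
$$a_{i'}-a_i=\tfrac12\,\mathbb E\big[t\,(1-e^{-(w_i-w_{i'})t/2})\mid w\big]\ge0 .$$
Also $w_iu_i^T\Sigma^{-1}u_i=\|\Gamma^Tv_i\|^2$. With $r=\mathbb E[\|\Gamma\|^2\mid w]$ we obtain
$$a_1\le\dots\le a_s\le\kappa a_1,\qquad w_ia_i\le r. \tag{4}$$

**Construction of $\mathcal B$.** Condition on $\mathcal F=(w,U_*,(E_j)_j)$. By (3) the $U_j$ are independent, and $U_0$ is uniform.

For $j\ge1$, fix an orthonormal basis $Q$ of $E_j$ and write $U_j=QO$. Let $\bar A$ be the traceless part of $Q^T\Sigma^{-1}Q$. Let $\bar D$ be the traceless part of the diagonal matrix of the eigenvalues in the block. With respect to Haar measure, $O$ has density $\pi_j\propto e^{f_j}$, where
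$$f_j(O)=-\tfrac12\operatorname{trace}(\bar AO\bar DO^T).$$
Put $\theta_j=\|\bar A\|_F\|\bar D\|_F$. Then $|f_j|\le\theta_j/2$, so $\pi_j\ge e^{-\theta_j}$.

Place every steep block in $\mathcal B$. Leave each flat block out of $\mathcal B$, independently, with probability $e^{-\theta_j}/\pi_j(O)$. As in rejection sampling, a block that is left out is exactly uniform, which proves (a). For a flat block,
$$\Pr(j\in\mathcal B\mid\mathcal F)=1-e^{-\theta_j}\le\min(\theta_j,1).$$

**Bounding $\theta_j$.** The traceless symmetric matrices form an irreducible representation of $O(d)$ of dimension at most $d^2$. By Schur orthogonality, under Haar measure $f_j$ has mean $0$ and variance at least $\theta_j^2/(4d^2)$.

Let $\psi(t)=\log\int e^{tf_j}\,dO$. The measure tilted by $tf_j$ has density at least $e^{-t\theta_j}$, so $\psi''(t)\ge e^{-t\theta_j}\theta_j^2/(4d^2)$. Integrating over $0\le t\le\min(1,1/\theta_j)$ gives
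$$\min(\theta_j,1)^2\le4e\,d^2\,\psi'(1)\le11d^2\,\mathbb E[f_j\mid\mathcal F]. \tag{5}$$

Let $i_0$ and $i_1$ be the first and last indices of the block. Put $x_j=\log(w_{i_0}/w_{i_1})$ and $y_j=\log(a_{i_1}/a_{i_0})$. For a flat block, $w_{i_0}-w_{i_1}\le2w_{i_1}x_j$ and $a_{i_1}-a_{i_0}\le a_{i_1}y_j$. By (4),
$$\mathbb E[f_j\mid w]=\frac1{2d}\sum_{i_0\le i<i'\le i_1}(w_i-w_{i'})(a_{i'}-a_i)\le\frac d2\,r\,x_jy_j .$$
With (5) and Jensen's inequality, this gives $\Pr(j\in\mathcal B\mid w)\le\sqrt{6d^3r\,x_jy_j}$.

**Summation.** Let $\ell=\log(w_1/w_s)$. Then $\sum_jx_j\le\ell$, and $\sum_jy_j\le\log\kappa$ by (4). At most $2\ell$ blocks are steep. By the Cauchy–Schwarz inequality,
$$\mathbb E|\mathcal B|\le2\,\mathbb E\ell+\sqrt{6d^3\,\mathbb Er\;\mathbb E\ell\,\log\kappa}.$$
Finally, $w_1/w_s\le\kappa\,\sigma_{\max}(\Gamma)^2/\sigma_{\min}(\Gamma)^2$. Lemma 2 gives $\mathbb E\ell\le\log\kappa+2\log(n+p)+5$ and $\mathbb Er=O(n+p)$, which proves (b). ∎

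## B. Proof of Lemma 1

Let $\mathcal A$ be equivariant. We may generate its output as $\mathcal G=U\mathcal A(XU)$. The matrix $XU$ is a function of $(V,w,U^TM)$.

Given $\mathcal H$, draw a fresh random orthogonal matrix $R$ as follows. On each $E_j$ with $j\notin\mathcal B$, it is an independent Haar transformation fixing the columns of $P_jM$. On the orthogonal complement of these spaces, it is the identity.

By Theorem 1(a), $RU$ and $U$ have the same law given $\mathcal H$. Since $(RU)^TM=U^TM$, the subspaces $R\mathcal G$ and $\mathcal G$ also have the same law.

Almost surely $P_jM$ has rank $m$. For $j\notin\mathcal B$, choose a subspace $Z_j\subset E_j$ of dimension $m+q$ that contains $\mathcal R(P_jM)$ and $P_j\mathcal G$, without using $R$. Given $\mathcal H$ and $\mathcal G$, the subspaces $RZ_j$ are independent. Each is uniform among the $(m+q)$-dimensional subspaces of $E_j$ that contain $\mathcal R(P_jM)$.

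This is also the joint law of the subspaces $\mathcal R(P_j[M,\Omega])$ given $\mathcal H$. Hence
$$\tilde Z=\mathcal R(U_*)+\sum_{j\in\mathcal B}E_j+\sum_{j\notin\mathcal B}RZ_j$$
has the law of $Z^+$. It contains $R\mathcal G$, so
$$\mathbb EJ(\mathcal G)=\mathbb EJ(R\mathcal G)\le\mathbb EJ(\tilde Z)=\mathbb EJ(Z^+).\qquad∎$$

## C. Proof of Theorem 2

Constants $C$ depend only on $m$ and $\gamma$. The hypothesis implies $n\ge\eta^{-80}$. We have $\dim Z\le k+2d+2m(b+1)+d|\mathcal B|$, so Theorem 1 gives
$$\mathbb E|\mathcal B|\le Cd^{3/2}\eta^{40}n\le C\eta\rho^2,\qquad\mathbb E\dim Z\le C\eta^3n. \tag{6}$$

**A good event.** Put $\sigma=k/(4\sqrt n)$, and let $\mathcal T$ be the span of the top $bd$ eigenvectors of $\Sigma$. Let $\mathcal E$ be the event that
$$\|\Gamma\|\le(2+\sqrt\gamma)\sqrt n,\qquad\|\Gamma v\|\ge\sigma\|v\|\ \text{ for all }v\in\mathcal T,\qquad|\mathcal B|\,\|\Gamma\|^2\le n\rho^2 .$$
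If $b\ge1$, then $bd\le\nu-k$, so $\sqrt\nu-\sqrt{bd}\ge2\sigma$. Lemma 2, (6) and Markov's inequality give $\Pr(\mathcal E^c)\le C\eta$.

Suppose that $\mathcal E$ holds and $b\ge1$. The Courant–Fischer theorem gives $w_{bd}\ge\sigma^2\lambda_{bd}$. For $i\le bd$, write $u_i=u'+u''$ with $u'\in\mathcal T$ and $u''\perp\mathcal T$. Then
$$\|\Sigma^{1/2}u''\|\le\sqrt{\lambda_{bd}}\le\sqrt{w_i}/\sigma,\qquad\sigma\|\Sigma^{1/2}u'\|\le\|Yu'\|\le\sqrt{w_i}\,(1+\|\Gamma\|/\sigma).$$
Thus $u_i^T\Sigma u_i\le C\eta^{-12}w_i/n$, and every flat block satisfies
$$\operatorname{trace}(P_j\Sigma)\le C\eta^{-12}d\,\omega_j/n. \tag{7}$$

Consider any $g=z+\sum_{j\text{ flat}}g_j$ with $z\in Z$ and $g_j\in E_j\cap Z^\perp$. Put $\alpha_j=\sqrt{\omega_j/n}\,\|g_j\|$. Since $\|g_j\|\le\|P_jg\|$,
$$\|\alpha\|_2^2\le g^TWg/n\le\|\Gamma\|^2\,g^TS_tg/n. \tag{8}$$
Let $g_l^+$ maximize $\phi_l$ over $Z^+$. Its vector $\alpha$ is supported on $\mathcal B$, and its $S_t$-norm is at most 1. By (8), on $\mathcal E$ it has $\|\alpha\|_1\le\rho$. So it belongs to
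$$T=\{g\in\mathcal C:\ g^TS_tg\le16\}.$$

**The Gaussian width of $T$.** Work on $\mathcal E$. Let $\Pi$ project onto $\Sigma^{1/2}Z$, and let $\xi$ be standard Gaussian. For flat $j$ put
$$\beta_j=\sqrt{n/\omega_j}\,\|P_j\Sigma^{1/2}(I-\Pi)\xi\|.$$
For $g\in T$, Hölder's inequality and (8) give
$$|\xi^T\Sigma^{1/2}g|\le4\|\Pi\xi\|+\sum_j\alpha_j\beta_j\le4\|\Pi\xi\|+\|\alpha\|_1^{1/2}\|\alpha\|_2^{1/2}\|\beta\|_4\le4\|\Pi\xi\|+C\rho^{1/2}\|\beta\|_4.$$
By (7), $\mathbb E_\xi\beta_j^4\le3(\mathbb E_\xi\beta_j^2)^2\le C\eta^{-24}d^2$. There are at most $n/d$ flat blocks, so
$$\mathbb E_\xi\sup_{g\in T}|\xi^T\Sigma^{1/2}g|\le4\sqrt{\dim Z}+C\eta^{3/2}\sqrt n. \tag{9}$$

**The second stage.** Write the further samples as $\mu_{c(i)}+\Sigma^{1/2}\xi_i$, and let $\bar\mu$ be the average of the $\mu_c$. Define $e(g),a(g)\in\mathbb R^N$ by
$$e(g)_i=\xi_i^T\Sigma^{1/2}g,\qquad a(g)_i=(\mu_{c(i)}-\bar\mu)^Tg.$$
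Let $\Pi'$ project onto the span of the $m$ class indicators, and put
$$\epsilon_1=\sup_{g\in T}\frac{\|\Pi'e(g)\|}{\sqrt N},\qquad\epsilon_2=\sup_{g\in T}\Big|\frac{\|e(g)\|}{\sqrt N}-\|\Sigma^{1/2}g\|\Big| .$$
The set $T$ is independent of the further samples. Given $T$, each of $\epsilon_1$ and $\epsilon_2$ has mean at most $C/\sqrt N$ times the left side of (9). For $\epsilon_1$ this holds because $\Pi'$ has rank $m$, and for $\epsilon_2$ it is part 3 of Lemma 2.

Define $\epsilon=\min(1,11(\epsilon_1+\epsilon_2))$ on $\mathcal E$, and $\epsilon=1$ otherwise. By (6), (9) and $N\ge\eta n$,
$$\mathbb E\epsilon\le C\eta. \tag{10}$$

Suppose that $\epsilon<1$. Let $\bar e$ be the average of the entries of $e=e(g)$, and write $a=a(g)$. Then
$$g^T\hat S_tg=\|a+e\|^2/N-\bar e^2,\qquad\|a\|^2/N=g^TS_bg,\qquad\Pi'a=a.$$
On $T$, both $|\bar e|$ and $|(\hat h_l-h_l)^Tg|$ are at most $\epsilon_1$. Hence
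$$|\hat\phi_l(g)-\phi_l(g)|\le10\epsilon_1+\epsilon_1^2+8\epsilon_2+\epsilon_2^2\le\epsilon\qquad(g\in T). \tag{11}$$

If $g\in\mathcal C$ and $g^TS_tg=16$, then $\phi_l(g)\le-8$, so $\hat\phi_l(g)<0=\hat\phi_l(0)$. Since $\hat\phi_l$ is concave and $\mathcal C$ is convex, $\hat g_l$ lies in $T$. Now (11) gives $\phi_l(\hat g_l)\ge\phi_l(g_l^+)-2\epsilon$, and (1) yields
$$J(\hat G)\ge J(Z^+)-2q\epsilon. \tag{12}$$
This is also true when $\epsilon=1$, because $0\le J\le q$. Taking expectations and using (10) and Lemma 1 completes the proof. ∎

## D. Proof of Theorem 3

Let $\Phi$ be the standard normal distribution function. The function $\Psi(t)=\Phi(-\sqrt{t/(1-t)})$ is decreasing and $\frac12$-Hölder on $[0,1]$. Suppose that the classes, projected on a subspace $Z'$, are at Mahalanobis distance $\Delta$. Then $J(Z')=\Delta^2/(4+\Delta^2)$, and the Bayes error of the projection is $\Phi(-\Delta/2)=\Psi(J(Z'))$.

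**What an invariant classifier sees.** Condition on $\mathcal H$. For $j\notin\mathcal B$, let $F_j$ be the orthogonal complement of $\mathcal R(P_jM)$ in $E_j$. Its dimension is $D_j\ge d-2\ge6$. Put $F=\sum_jF_j$ and $Z'=F^\perp\subset Z^+$. Let $z$ be the projection of the test point $x$ on $Z'$.

An invariant classifier is a randomized function of $(V,w,U^TM,U^Tx)$. By Theorem 1(a), the conditional law of this tuple depends on $x$ only through $z$ and the norms $\|P_{F_j}x\|$. Its error is therefore at least the Bayes error based on these quantities.

**The norms carry little information.** Rescale so that $2I\preceq\Sigma\preceq2\kappa I$, and put $a=\max_c\|P_F\mu_c\|$. Since $P_FM=0$, the number $a$ is at most the larger error of the two sample means. Hence $\mathbb Ea^2\le C\kappa$.

Given $z$ and the class $c$, the vector $P_Fx$ is Gaussian. Its covariance satisfies $\Sigma'\succeq2I$, and its mean is
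$$m_c(z)=P_F\mu_c+L(z-P_{Z'}\mu_c),\qquad L=\Sigma_{FZ'}\Sigma_{Z'Z'}^{-1}.$$
The difference $\delta=m_2(z)-m_1(z)$ does not depend on $z$. Since $L\Sigma_{Z'Z'}L^T\preceq2\kappa I$, we have $\|\delta\|\le2a+\sqrt{2\kappa}\,\Delta$.

Write $P_Fx=m_c(z)+\zeta+\xi$ with independent $\zeta\sim N(0,\Sigma'-I)$ and $\xi\sim N(0,I)$. Reveal $\zeta$, which can only lower the Bayes error, and put $y=m_1(z)+\zeta$. Denote components in $F_j$ by a subscript $j$.

The norm $\|P_{F_j}x\|$ is a function of the coordinate along $y_j$ and the norm of the remainder. These are independent given $(z,\zeta)$ and the class. We bound the Kullback–Leibler divergence of class 2 from class 1 for each.

- For the coordinate, it equals $(\delta_j^Ty_j)^2/(2\|y_j\|^2)$.
- The remainder is shifted by a vector of length $t\le\|\delta_j\|$. The law of its norm is unchanged if we give the shift a uniformly random direction $\vartheta$. With an independent copy $\vartheta'$, the bound $\mathrm{KL}\le\log(1+\chi^2)$ gives
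$$\log\mathbb E\,e^{t^2\vartheta^T\vartheta'}\le\frac{\|\delta_j\|^4}{2(D_j-1)}.$$

Under class 1, $y$ is Gaussian with mean $P_F\mu_1$ and covariance between $I$ and $2\kappa I$. Thus $\mathbb E(\delta_j^Ty_j)^4\le3(a^2+2\kappa)^2\|\delta_j\|^4$. Also $\|y_j\|^2$ stochastically dominates $\chi^2_{D_j}$, so $\mathbb E\|y_j\|^{-4}\le C/d^2$.

The blocks are conditionally independent, so their divergences add. By the Cauchy–Schwarz inequality, the total $\mathrm{KL}(z,\zeta)$ has class 1 expectation
$$\mathbb E_1\mathrm{KL}\le C\,\frac{(a^2+\kappa)\|\delta\|^2+\|\delta\|^4}{d}\le C\,\frac{(a^2+\kappa)^2(1+\Delta)^4}{d}.$$

Let $p_1$ and $p_2$ be the class densities of $z$. By Pinsker's inequality and Cauchy–Schwarz, the Bayes error is at least
$$\tfrac12\int\min(p_1,p_2)\,\mathbb E_\zeta\big(1-\sqrt{\mathrm{KL}/2}\big)\,dz\ \ge\ \Phi(-\Delta/2)-\sqrt{\Phi(-\Delta/2)\,\mathbb E_1\mathrm{KL}}.$$
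The product $\Phi(-\Delta/2)(1+\Delta)^4$ is bounded. Averaging over $\mathcal H$ and using $\kappa/\sqrt d\le\sqrt\eta$, we obtain
$$\mathrm{err}_n^{\rm eq}\ge\mathbb E\,\Psi(J(Z^+))-C\sqrt\eta. \tag{13}$$

**The error of our classifier.** By (10), $\epsilon\le\sqrt\eta/2$ with probability at least $1-C\sqrt\eta$. Assume this event.

If the classifier guesses, (11) gives $J(Z^+)\le2\sqrt\eta$. Its error is then $\frac12\le\Psi(J(Z^+))+C\eta^{1/4}$.

Otherwise $2h_1^T\hat g_1\ge\phi_1(\hat g_1)\ge\sqrt\eta/2$. Put
$$t=\frac{h_1^T\hat g_1}{\|\Sigma^{1/2}\hat g_1\|},\qquad\beta=\frac{|\hat g_1^T(\hat\mu-\bar\mu)|}{h_1^T\hat g_1}\le\frac{4\epsilon}{\sqrt\eta}.$$
The error is $\frac12\sum_\pm\Phi(-t(1\pm\beta))\le\Phi(-t)+C\beta$. For $\beta\le\frac12$ this follows from the mean value theorem, and for larger $\beta$ it is trivial. By (12),
$$\Phi(-t)=\Psi(J(\hat g_1))\le\Psi(J(Z^+))+C\sqrt\epsilon.$$
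Taking expectations and using (10) and (13) completes the proof. ∎

## E. Proof of Theorem 4

Let $\delta>0$ be a small constant, fixed at the end. Implied constants are absolute, and $n\to\infty$.

**The models.** Put $t=\lfloor\sqrt n/\log^2n\rfloor$, and let $p$ be the largest multiple of $t$ that is at most $\delta^2n$. Let $\Sigma$ be diagonal with $p/t$ groups of entries. Group $j$ consists of $n^{-j}(2-a/t)$ for $a=1,\dots,t$. Then $\log\kappa\le(p/t)\log n\le\sqrt n\log^3n$.

Choose $\mathcal I\subset\{1,\dots,p\}$ uniformly. Let $y_i\sim N(0,1/n)$ independently for $i\in\mathcal I$, and $y_i=0$ otherwise. Set $\mu_1=-\mu_2=\Sigma^{1/2}y$. We compare averages over this random model.

**An arbitrary method.** With $n'$ samples, a sufficient statistic for $y$ has law $N(y,I/n')$. Also $J(g)\le(y^T\tilde g)^2/\|\tilde g\|^2$, where $\tilde g=\Sigma^{1/2}g$. The posterior coordinates of $y$ are independent, so
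$$\mathbb EJ(\mathcal A)\le\mathbb E\big\|\mathbb E[y\mid\text{data}]\big\|^2+\mathbb E\max_iy_i^2\le\frac pn\,v(1+\delta)+o(1). \tag{14}$$
Here $v(r)=\mathbb E\big[\mathbb E(\vartheta\mid\vartheta+\xi/\sqrt r)^2\big]$, with $\vartheta=\sqrt n\,y_1$ and an independent $\xi\sim N(0,1)$.

The function $v$ is continuous and nondecreasing. At $r=1$, conditioning also on whether $1\in\mathcal I$ gives the value $1/4$. This changes the conditional mean with positive probability, so $v(1)<1/4$.

**The sample eigenvectors identify the coordinates.** Let $B=\Gamma^T\Gamma/\nu$. For each group, take the Schur complement of its diagonal block in $B$ with respect to the $p'$ earlier coordinates. This is a Wishart matrix with $\nu-p'$ degrees of freedom, divided by $\nu$. By Lemma 2, Bernstein's inequality and a union bound, the following hold with probability $1-o(1)$:

- $\|B-I\|\le3\delta$;
- each of these Schur complements is entrywise within $O(\sqrt{\log n/n})$ of $\alpha I$, where $\alpha=1-p'/\nu\ge\frac12$.

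Assume this event. Put $\theta_i=w_i/\nu$ and $x^{(i)}=\Sigma^{1/2}u_i/\sqrt{\theta_i}$. Then $|\theta_i/\lambda_i-1|\le3\delta$, the vectors $x^{(i)}$ are $B$-orthonormal, and
$$Bx^{(i)}=\theta_i\Sigma^{-1}x^{(i)}.$$

Split $x=x^{(i)}$ into parts $x_-$, $x_0$, $x_+$ on the earlier groups, the group of $i$, and the later groups. Consecutive groups differ in scale by a factor $n$. So the last equation gives
$$\|x_+\|=O(1/n),\qquad x_-=-B_{--}^{-1}B_{-0}\,x_0+O(1/n).$$
In particular, $\|x_-\|=O(\delta)$ and $\|x_0\|=1+O(\delta)$. Substituting into the equations of the group of $i$ gives, for each index $a$ in that group,
$$|\theta_i/\lambda_a-\alpha|\,|x_a|\le O\big(\sqrt{\log n/n}\big)\,\|x_0\|_1 .$$

Let $a(i)$ minimize $|\theta_i-\alpha\lambda_a|$ over the group. Then $|\theta_i/\lambda_a-\alpha|\ge|a-a(i)|/(8t)$, and therefore
$$\sum_{a\ne a(i)}|x_a|\le O\big(t\log t\,\sqrt{\log n/n}\big)\|x_0\|_1=o(1)\,\|x_0\|_1 .$$
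So $x^{(i)}$ is within $O(\delta)$ of $\pm e_{a(i)}$. Within each group the map $i\mapsto a(i)$ is monotone. For small $\delta$ it is also injective, because the $x^{(i)}$ are nearly orthonormal. Hence $a(i)=i$.

**An equivariant competitor.** For a given $\mathcal I$, consider the equivariant method
$$g=\sum_{i\in\mathcal I}\theta_i^{-1}u_iu_i^T\hat h,$$
where $\hat h$ is half the difference of the sample means. Write $\hat h=\Sigma^{1/2}\hat y$, so that $\hat y\sim N(y,I/n)$. Then $\Sigma^{1/2}g=P\hat y$ with $P=\sum_{i\in\mathcal I}x^{(i)}x^{(i)T}$.

Given $\mathcal I$, the matrix $P$ is independent of $(y,\hat y)$. On the event above it has rank $|\mathcal I|$, norm at most $1+O(\delta)$, and $P_{ii}\ge1-O(\delta)$ for $i\in\mathcal I$. By (1),
$$J(g)\ge\phi_1(g/2)=y^TP\hat y-\tfrac14\|P\hat y\|^2-\tfrac14(y^TP\hat y)^2 .$$
Averaging over $(y,\hat y)$, we have
$$\mathbb E\,y^TP\hat y\ge(1-O(\delta))\frac{|\mathcal I|}n,\qquad\mathbb E\|P\hat y\|^2\le(2+O(\delta))\frac{|\mathcal I|}n,\qquad\mathbb E(y^TP\hat y)^2=O\Big(\frac{p^2}{n^2}\Big).$$
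Since $\mathbb E|\mathcal I|=p/2$, $p/n\le\delta^2$ and $J\ge0$,
$$\mathbb EJ(g)\ge\frac pn\Big(\frac14-O(\delta)\Big)-o(1). \tag{15}$$

Fix $\delta$ so small that the bracket in (15) exceeds $v(1+\delta)$. As $p/n\to\delta^2$, the bounds (14) and (15) differ by a positive constant for large $n$. Some model in the support of the prior has at least this gap, and on it $J_n^{\rm eq}\ge\mathbb EJ(g)$. Taking $c_0$ smaller than both the gap and $\delta$ completes the proof. ∎
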